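# A Short Proof That Human Guardrails Improve Algorithmic Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Hu and Li (2022) give conditions under which clipping an algorithm's output to a range chosen by a human lowers the expected loss. Their main result concerns regression with contaminated covariates. We prove it by sorting three numbers, namely the output and the two ends of the range, and then making a one-line estimate. The proof keeps their constant, which we show is optimal, and it works under weaker hypotheses. The weakening matters, because the original hypotheses, read literally, contradict one another. We also give short proofs of their general conditions for beneficial augmentation and of their other three theorems.

## 1. Introduction

A store forecasts its daily demand from sensor readings that are sometimes faulty. The manager cannot tell which readings are wrong, but she has a range of plausible demand in mind, and she moves any forecast outside that range to the nearer endpoint. If her range contains the true demand, this cannot hurt. If it does not, she repairs some bad forecasts and spoils some good ones.

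Chen, Hu and Li (2022), henceforth CHL, study this trade-off. Their Theorem 4, which they call their main result, says how far the range may miss. If the forecast overshoots by at least $b$ with probability at least $p$, and undershoots likewise, then a miss of up to $b\sqrt{p/(1-p)}$ does not raise the mean squared error.

We ask how little is needed to prove this. The clipped forecast is the median of the raw forecast, the floor and the cap, and sorting three numbers does not change their total loss. So clipping helps whenever, on average, the largest of the three loses at least as much as the cap and the smallest loses at least as much as the floor. Each of these two comparisons takes one line.

Theorem 4 is stated in Section 4.3.2. Its proof, in Appendix D, uses only the sorting identity (1). We treat the other principal results of CHL as well, and the simplifications are as follows.

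- **Contaminated covariates.** CHL distinguish three positions of the target and, in two of them, run a chain of estimates on a signed integrand. After sorting, the integrand is a square, so everything outside the two tails can be discarded.
- **General losses.** CHL partition double and triple integrals and regroup the pieces. We use the same identity and pointwise inequalities, with no densities.
- **Competition.** CHL expand a discriminant into 23 terms to solve a quadratic. One root is evident, so we factor it out.

Theorems 1–4 carry the same numbers as in CHL. All comparisons refer to the arXiv version of November 2022, and none of its results is assumed.

## 2. Related Literature

Two streams of work are relevant. The first concerns algorithmic decisions and their oversight. The models, conditions and constants below are due to CHL, as is the separation of the benefit into a cap term and a floor term. We know of no proofs of their theorems other than their own. Our contribution is a form of those two terms that makes the estimates immediate. Gan and Li (2026) design guardrails for an AI whose preferences differ from its user's. Cooper et al. (2015) and Baek et al. (2026) study firms that omit competitors from their demand models, the situation of Section 4.1.

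The second stream is estimation in restricted parameter spaces. It is classical that projecting onto an interval containing the parameter cannot increase the error. It is also known that truncating further can reduce risk: Dou and van Eeden (2009) compare estimators of this kind due to Moors, to Charras, and to Charras and van Eeden. Our identity is not new either. It is the three-point form of $f(x)+f(y)=f(\min\{x,y\})+f(\max\{x,y\})$, the familiar fact that every function on a chain is modular (see Topkis 1998).

## 3. An Analytical Framework Based on Sorting

Write $\wedge$ for minimum and $\vee$ for maximum. An algorithm recommends $X_a$, and a human supplies a floor $L$ and a cap $H$ with $L\le H$. The safeguarded decision is
$$\hat X=(X_a\vee L)\wedge H .$$
Given a loss $l$, we call the safeguard *beneficial* if $\mathbb E[l(\hat X)]\le \mathbb E[l(X_a)]$. Either bound may be absent, in which case the terms containing it are deleted from (1), (2) and (3) below.

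**Lemma 1 (Sorting identity).** *For every function $l:\mathbb R\to\mathbb R$,*
$$l(X_a)+l(L)+l(H)=l(X_a\wedge L)+l(\hat X)+l(X_a\vee H).\tag{1}$$

In the rest of this section, $(X_a,L,H)$ may have any joint distribution.

**Assumption 1.** *The loss $l$ is nonnegative and quasiconvex with minimizer $x^*$, and $\mathbb E[l(X_a)]<\infty$.*

Thus $l$ is nonincreasing to the left of $x^*$ and nondecreasing to the right. Finiteness is implicit in CHL, who subtract expected losses.

**Proposition 1 (When the safeguard is beneficial).** *Under Assumption 1, the following hold.*

*(i) The benefit $\mathbb E[l(X_a)]-\mathbb E[l(\hat X)]$ equals*
$$\mathbb E[(l(X_a)-l(L))\mathbb I(X_a\le L)]+\mathbb E[(l(X_a)-l(H))\mathbb I(X_a\ge H)].\tag{2}$$

*(ii) The safeguard is beneficial if*
$$\begin{aligned}&\mathbb E[l(X_a)\mathbb I(H\le x^*\le X_a)]+\mathbb E[l(X_a)\mathbb I(X_a\le x^*\le L)]\\&\qquad\ge \mathbb E[l(H)\mathbb I(H\le x^*)]+\mathbb E[l(L)\mathbb I(L\ge x^*)].\end{aligned}\tag{3}$$

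*(iii) If a cap alone is beneficial, then*
$$\mathbb E[l(X_a)\mathbb I(X_a>x^*)]\ge\mathbb E[l(H)\mathbb I(H\le x^*<X_a)],\tag{4}$$
*and symmetrically for a floor alone. If a two-sided safeguard is beneficial and $l(x^*)\,\mathbb P(X_a=L=H=x^*)=0$, then*
$$\mathbb E[l(X_a)]\ge\mathbb E[l(H)\mathbb I(H\le x^*\le X_a)]+\mathbb E[l(L)\mathbb I(X_a\le x^*\le L)].\tag{5}$$

This implies Propositions 1 and 2 and Corollary 2 of CHL. The proviso before (5) is automatic when there is a joint density, as in their proof. It cannot be dropped: if $X_a=L=H=x^*$ surely, then (5) reads $l(x^*)\ge 2l(x^*)$.

### 3.1. Covariate Information

The proof of Proposition 1 is pointwise until expectations are taken at the end. It therefore applies unchanged to a loss $l(\cdot,W)$ with minimizer $x^*(W)$, where $W$ is a random covariate. This gives Proposition 3 of CHL, with the same proviso.

## 4. Three Use Cases Revisited

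### 4.1. Pricing under Competition

A firm that charges $p$ against a rival's price $p'$ earns $R(p)=p(\alpha-\beta p+\gamma p')$, where $\alpha>0$ and $\beta>\gamma>0$. The Nash price is $p_{NE}=\alpha/(2\beta-\gamma)$.

**Algorithmic price.** The two firms' past prices have common mean $\mu$, common positive variance and correlation $\rho\in[0,1]$. The population regression of demand on the firm's own price has slope $-\beta+\gamma\rho$ (covariance over variance). It passes through the means, so its intercept is $\alpha+\gamma\mu(1-\rho)$. The fitted revenue is maximized at
$$p_a=\frac{\alpha+\gamma\mu(1-\rho)}{2(\beta-\gamma\rho)}.$$

**Human safeguard.** The analyst matches a cheaper rival, so $\hat p=p_a\wedge p'$.

**Theorem 1.** *Let*
$$p_L=\frac{\alpha-\beta p_a}{\beta-\gamma}=\frac{\alpha\beta-2\alpha\gamma\rho-\beta\gamma(1-\rho)\mu}{2(\beta-\gamma\rho)(\beta-\gamma)}.$$
*If $p'\ge p_L$, then $R(\hat p)\ge R(p_a)$, strictly so when $p_L<p'<p_a$. If $\mu\ge p_{NE}$, then $p_L\le p_{NE}\le p_a$, and both inequalities are strict unless $\rho=0$ and $\mu=p_{NE}$.*

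CHL's statement also describes $p_L$ as positive. That fails when $\rho=1$ and $\beta<2\gamma$, but the revenue comparison does not need it.

### 4.2. Model Misspecification

A profit function $\pi(p)=(p-c)f(p)$ is maximized at $p^*\in[p_0,p_n]$. At each grid price $p_0<\dots<p_n$, demand $f$ is observed $K$ times with independent, centered, $\sigma$-sub-Gaussian noise. The analyst finds an index $j^*$ with the highest average profit. She then clips the algorithm's price $p_a$, however it was computed, to $I=[p_{j^*-1},p_{j^*+1}]$ and obtains $\hat p$. Here $p_{-1}=p_0$ and $p_{n+1}=p_n$.

**Theorem 2.** *If $\pi$ is unimodal and $p^*\in I$, then $\pi(\hat p)\ge\pi(p_a)$. If $\pi$ is strictly monotone on each side of $p^*$, then almost surely $p^*\in I$ for all large $K$.*

Strictness excludes flat stretches, on which grid prices far from $p^*$ could tie for the maximum. It follows from the strong concavity under which CHL bound $\mathbb P(p^*\notin I)$.

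### 4.3. Data Contamination

The algorithm now regresses a response $X$ on a covariate $W\in\mathbb R^d$ by ordinary least squares (OLS), using i.i.d. data. Like CHL, we work in the infinite-sample limit. We assume that $\mathbb E[WW^\top]$ is finite and invertible, so that by the law of large numbers the coefficient is
$$\beta_\infty=\mathbb E[WW^\top]^{-1}\mathbb E[WX].\tag{6}$$
The noise $\epsilon$ is centered and independent of the covariates. The bounds $L\le H$ are constants.

#### 4.3.1. Contamination in Response

Let $X=W^\top\beta+B+\epsilon$, where the contamination $B$ is independent of $W$ and has mean $m$. The covariate lies in a compact set $\mathcal W$, and its first coordinate is $1$. The prediction at $w$ is $X_a(w)=w^\top\beta_\infty$.

**Theorem 3.** *If $L\le\min_{w\in\mathcal W}w^\top\beta+|m|$ and $H\ge\max_{w\in\mathcal W}w^\top\beta-|m|$, then*
$$(\hat X(w)-w^\top\beta)^2\le(X_a(w)-w^\top\beta)^2$$
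*for every $w\in\mathcal W$, and hence also in expectation.*

#### 4.3.2. Contamination in Covariates

Now $X=Z^\top\beta+\epsilon$, where $Z$ lies in a compact set $\mathcal Z$. The algorithm sees only $W=Z+U$, where the error $U$ is independent of $Z$. For a new observation $W_0=Z_0+U_0$, with $Z_0\in\mathcal Z$ and $U_0$ independent of $Z_0$, OLS predicts $W_0^\top\beta_\infty$. The target is $Z_0^\top\beta$. CHL assume
$$\mathbb E[UU^\top]\beta=0,\qquad \mathbb P(U_0^\top\beta\ge b)\ge p,\qquad \mathbb P(U_0^\top\beta\le-b)\ge p.\tag{7}$$

Their Assumption 5 uses a single law for $U$ and $U_0$. In that case (7) cannot hold, since it gives
$$0=\beta^\top\mathbb E[UU^\top]\beta=\mathbb E[(U^\top\beta)^2]\ge2pb^2>0 .$$
So their Theorem 4, read literally, is vacuously true. We make no use of this contradiction. We allow the two laws to differ, which makes (7) satisfiable, for instance by clean training data and noisy new data. The theorem below contains both the literal statement and this version, and it applies to predictions other than OLS.

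**Theorem 4 (Main result).** *Let $b>0$, $0<p\le 1/2$ and $r=b\sqrt{p/(1-p)}$, and suppose that*
$$L\le\min_{z\in\mathcal Z}z^\top\beta+r,\qquad H\ge\max_{z\in\mathcal Z}z^\top\beta-r.\tag{8}$$
*Let $X_a$ be any prediction whose error $B=X_a-Z_0^\top\beta$ satisfies, almost surely,*
$$\mathbb P(B\ge b\mid Z_0)\ge p,\qquad\mathbb P(B\le-b\mid Z_0)\ge p.\tag{9}$$
*Then*
$$\mathbb E[(\hat X-Z_0^\top\beta)^2]\le\mathbb E[(X_a-Z_0^\top\beta)^2].$$
*In particular, this holds for the OLS prediction under (7).*

Two examples show the limits of the statement.

**Example 1 (The constant is optimal).** Let $p<1/2$ and let the target be a constant $x^*$. Let $B$ equal $\pm b$ with probability $p$ each, and $0$ otherwise. Take $L=x^*-b$ and $H=x^*-t$ with $0<t\le b$. The raw loss is $2pb^2$ and the safeguarded loss is $pb^2+(1-p)t^2$. The safeguard is therefore harmful as soon as $t>r$.

**Example 2 (The first condition in (7) cannot simply be deleted).** Let $d=1$ and $\beta=1$, and let new data have the same law as training data. Let $Z=\pm1/5$ with equal probability. Let $U=\pm2/5$ with probability $1/4$ each, and $0$ otherwise. The tail conditions in (7) hold with $b=2/5$ and $p=1/4$. Then $r>1/5$, so (8) permits $L=H=0$, which has loss $3/75$. But $\beta_\infty=1/3$, and the raw loss is only $2/75$.

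Condition (9) can nevertheless hold when contaminated training data bias OLS. If the nonzero values of $Z$ and $U$ in Example 2 are changed to $\pm1$, then $\beta_\infty=2/3$ and $B=(2U_0-Z_0)/3$. This satisfies (9) with $b=1/3$ and $p=1/4$.

## 5. Conclusion

A clipped decision is a median, and sorting preserves total loss. This reduces the main theorem of CHL to a lower bound on one second moment. It also shows that the theorem depends on the algorithm only through the two tails of its error. The identity relies on the ordering of the real line, so guardrails on vector decisions, such as those of Gan and Li (2026), would call for a different argument.

# Appendix

## A. Proofs in Section 3

**Proof of Lemma 1.** Listed in increasing order, the numbers $X_a,L,H$ are $X_a\wedge L,\ \hat X,\ X_a\vee H$. If a bound is absent, sort the remaining two numbers. ∎

**Proof of Proposition 1.** By (1),
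$$l(X_a)-l(\hat X)=[l(X_a\wedge L)-l(L)]+[l(X_a\vee H)-l(H)].\tag{10}$$

(i) The brackets in (10) are the integrands in (2). Each is at most $l(X_a)$, so their expectations exist in $[-\infty,\infty)$ and may be added.

(ii) We have
$$l(X_a\vee H)-l(H)\ \ge\ l(X_a)\mathbb I(H\le x^*\le X_a)-l(H)\mathbb I(H\le x^*).$$
This follows from monotonicity when $H>x^*$ and from $l\ge0$ when $H\le x^*$. Add the mirror inequality for $L$, and take expectations in (10).

(iii) With a cap alone, $X_a\le x^*$ implies $\hat X\le X_a\le x^*$, while $H\le x^*<X_a$ implies $\hat X=H$. Hence
$$l(\hat X)\ge l(X_a)\mathbb I(X_a\le x^*)+l(H)\mathbb I(H\le x^*<X_a).$$
With both bounds, almost surely
$$l(\hat X)\ge l(H)\mathbb I(H\le x^*\le X_a)+l(L)\mathbb I(X_a\le x^*\le L).$$
Indeed, $\hat X=H$ on the first event and $\hat X=L$ on the second, and the events overlap only when $X_a=L=H=x^*$. Taking expectations and using $\mathbb E[l(\hat X)]\le\mathbb E[l(X_a)]$ gives (4) and (5). ∎

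## B. Proofs in Section 4.1

**Proof of Theorem 1.** If $p'\ge p_a$, then $\hat p=p_a$. Otherwise $\hat p=p'$, and
$$R(p')-R(p_a)=(p'-p_a)\big(\alpha+\gamma p'-\beta(p'+p_a)\big)=(\beta-\gamma)(p_a-p')(p'-p_L).$$
This proves the revenue comparison. For the ordering, substitute $\alpha=(2\beta-\gamma)p_{NE}$ into the definitions of $p_a$ and $p_L$:
$$p_a-p_{NE}=\frac{\gamma\,[(1-\rho)(\mu-p_{NE})+\rho\,p_{NE}]}{2(\beta-\gamma\rho)},\qquad p_{NE}-p_L=\frac{\beta\,(p_a-p_{NE})}{\beta-\gamma}.$$
When $\mu\ge p_{NE}$, both are nonnegative, and they vanish only if $\rho=0$ and $\mu=p_{NE}$. ∎

## C. Proofs in Section 4.2

**Proof of Theorem 2.** If $p^*\in I$, then $\hat p$ lies between $p_a$ and $p^*$, which gives the first claim.

By the strong law of large numbers, the finitely many average profits converge almost surely to the true ones. So for all large $K$, the price $p_{j^*}$ maximizes $\pi$ on the grid. If $p^*>p_{j^*+1}$, then $j^*<n$ and $\pi(p_{j^*+1})>\pi(p_{j^*})$, a contradiction. The case $p^*<p_{j^*-1}$ is symmetric. ∎

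## D. Proofs in Section 4.3

**Proof of Theorem 3.** Let $e_1$ be the first unit vector. Since $W^\top e_1=1$, we have $\mathbb E[WX]=\mathbb E[WW^\top](\beta+me_1)$. By (6), $X_a(w)=x^*+m$, where $x^*=w^\top\beta$. The conditions on $L$ and $H$ now give
$$x^*-|m|\le X_a\wedge H\le\hat X\le X_a\vee L\le x^*+|m|.$$
Thus $|\hat X-x^*|\le|m|=|X_a-x^*|$. ∎

**Proof of Theorem 4.** Condition on $Z_0$, and measure all decisions from the target $Z_0^\top\beta$. Then $X_a=B$, and (8) gives $H\ge-r$ and $L\le r$. Since $p\le1/2$, we have $r\le b$. Sorting $B,L,H$ yields
$$B^2+L^2+H^2=(B\wedge L)^2+\hat X^2+(B\vee H)^2 .\tag{11}$$

We claim that $\mathbb E[(B\vee H)^2]\ge H^2$. If $H\ge0$, this holds pointwise. If $-r\le H<0$, then $B\vee H\ge b$ on $\{B\ge b\}$ and $B\vee H=H$ on $\{B\le-b\}$. By (9),
$$\mathbb E[(B\vee H)^2]\ \ge\ pb^2+pH^2\ =\ (1-p)r^2+pH^2\ \ge\ H^2 .$$
The same claim applied to $(-B,-L)$ gives $\mathbb E[(B\wedge L)^2]\ge L^2$. Taking expectations in (11), we obtain $\mathbb E[\hat X^2]\le\mathbb E[B^2]$. Averaging over $Z_0$ proves the inequality.

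Finally, consider OLS under (7). The first condition gives $\mathbb E[(U^\top\beta)^2]=0$. So $X=W^\top\beta+\epsilon$ almost surely, and $\beta_\infty=\beta$ by (6). Hence $B=U_0^\top\beta$, which is independent of $Z_0$, and the other two conditions in (7) give (9). ∎
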